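# Anchored Densest Subhypergraph: Strong Locality without Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

The anchored densest subhypergraph problem asks for a dense vertex set near a given seed set. Huang, Gleich and Veldt proved that, when the locality parameter $\varepsilon$ is at least 1, it can be solved exactly while reading a region whose size is independent of the rest of the hypergraph. Their proof reduces a sequence of hypergraph cut problems to directed graphs and constructs compatible maximum flows by induction. We prove the same theorem, for the same algorithm, from the submodular inequality. One chain of inequalities shows that the union of all the cuts found by the algorithm costs, in the first subproblem, no more than the empty set. This bounds the explored region. We also give a short proof that strong locality fails for every $\varepsilon<1$.

## 1 Introduction

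Many exact local clustering algorithms follow one pattern. They solve a cut problem near the seeds, read the neighborhood of the solution, and repeat until the solution contains no unread vertex. Correctness is easy to prove, and so is the fact that each solution is small. The difficulty is that successive solutions need not be nested. A long sequence of small sets could, in principle, travel through the whole input.

The established way to exclude this uses duality. One constructs a maximum flow for each subproblem by augmenting the previous flow, and argues that saturated sink edges stay saturated. Huang, Gleich and Veldt [4] take this route to their main result, the strong locality of the anchored densest subhypergraph problem [4, Theorem 4].

In this paper we bound the union of the solutions directly (Theorem 2). The single display (5) replaces the reduction to directed graphs, the max-flow min-cut theorem and the induction with augmenting paths. We also read the required degree bound off the cut function, with no preliminary estimates on the optimal density or the densest set (Lemma 1). The argument treats all $\varepsilon\ge1$ at once, allows ties to be broken arbitrarily, and gives explicit constants.

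The proofs of correctness and locality invoke no outside result. Appendix A proves the matching impossibility statement for $\varepsilon<1$.

## 2 Preliminaries and Related Work

Let $\mathcal H=(V,\mathcal E)$ be a finite hypergraph. As in [4], hyperedges are unweighted, distinct sets with $2\le|e|\le r$. Write $e[S]$ for the number of hyperedges contained in $S$. The degree and fractional degree of $v$ are
$$\deg(v)=\sum_{e\ni v}1,\qquad \overline{\deg}(v)=\sum_{e\ni v}\frac1{|e|}.$$
Their sums over $S$ are $\mathrm{Vol}(S)$ and $\overline{\mathrm{Vol}}(S)$, and $\Delta(S)$ is the largest degree in $S$. For any vertex weights $w$, put $w(S)=\sum_{v\in S}w(v)$.

We use the access model of [4]. An algorithm may query the hyperedges through a vertex, the vertices of a hyperedge, and both degrees of a vertex.

### 2.1 Submodular Functions and Hypergraph Cuts

A set function $c$ is *submodular* if $c(S\cup T)+c(S\cap T)\le c(S)+c(T)$ for all $S,T$. The penalty for splitting a hyperedge $e$ will be
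$$g_e(S)=\frac{|e\cap S|}{|e|}-\mathbf 1[e\subseteq S].$$
It is nonnegative and vanishes when $e\cap S=\emptyset$. It is submodular because its first term is additive and
$$\mathbf 1[e\subseteq S]+\mathbf 1[e\subseteq T]\le \mathbf 1[e\subseteq S\cup T]+\mathbf 1[e\subseteq S\cap T].$$

### 2.2 Related Work

Dai, Qiao and Chang [1] introduced the anchored densest subgraph problem and solved it locally using flows. Huang, Gleich and Veldt [4] added hyperedges and the parameter $\varepsilon$. Later work on graphs includes a strongly local method based on linear programming [2] and faster anchored algorithms [11, 12]. We know of no proof of the hypergraph theorem other than the one in [4].

Counting saturated sink edges is a technique from local cut improvement [6, 9]. The closest predecessors of the algorithm studied here are due to Veldt, Klymko and Gleich [10] and to Veldt, Benson and Kleinberg [8]. Both accept an arbitrary minimum cut solver, but their locality proofs still construct maximum flows.

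Several of our ingredients are borrowed. The cut function, the algorithm, and the separate treatment of two-vertex hyperedges in the degree bound come from [4]. The comparison proving Theorem 1 is that of [10, Lemma 3] and [4, Theorem 3]. It is also standard that taking a union with a minimizer cannot increase a submodular function. This uncrossing step is familiar from parametric minimization [7]. Our contribution is to apply it backwards along the run of the algorithm, which makes the flows unnecessary.

## 3 Anchored Densest Subhypergraph

**Problem 1** (ADSH [4]). *Given $\mathcal H$, a nonempty seed set $R\subseteq V$ and $\varepsilon\ge0$, find a nonempty $S\subseteq V$ maximizing $d(S)=f(S)/|S|$, where*
$$f(S)=e[S]-\tfrac{\varepsilon}{2}\,\mathrm{Vol}(S\setminus R).$$

Throughout this section $\varepsilon\ge1$, and we abbreviate $\nu=\overline{\mathrm{Vol}}(R)$. To decide whether some set has density greater than $\beta$, it suffices to minimize
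$$\beta|S|-f(S).\tag{1}$$
Only values $\beta\ge d(R)$ need to be tested, and [4] assumes $d(R)=\Omega(1)$. We allow any $\beta>0$ and keep track of the dependence on it.

### 3.1 Local Cut Functions

For $v\notin R$, let
$$w(v)=\tfrac{\varepsilon}{2}\deg(v)-\overline{\deg}(v)=\sum_{e\ni v}\Big(\frac\varepsilon2-\frac1{|e|}\Big).$$
Every summand is nonnegative, and those with $|e|\ge3$ are at least $1/6$. For a set $X\supseteq R$ of *explored* vertices and any $S\subseteq V$, define
$$c_X(S)=\beta|S|+\overline{\mathrm{Vol}}(R\setminus S)+w(S\setminus R)+\sum_{e:\,e\cap X\ne\emptyset}g_e(S).\tag{2}$$
Each term is nonnegative and submodular in $S$. Hence $c_X$ is submodular, and
$$c_X(\emptyset)=\nu,\qquad \beta|S|\le c_X(S)\le c_Y(S)\quad\text{for }X\subseteq Y.\tag{3}$$
Substituting $\sum_{e\in\mathcal E} g_e(S)=\overline{\mathrm{Vol}}(S)-e[S]$ into (2) gives $c_V(S)=\nu+\beta|S|-f(S)$. Minimizing (1) is therefore the same as minimizing $c_V$.

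We first show that non-seeds of large degree can be discarded. Fix any threshold $\delta$, and the corresponding set $U$, with
$$\delta\ge\nu\max\{6,1/\beta\},\qquad U=R\cup\{v:\deg(v)\le\delta\}.\tag{4}$$

**Lemma 1.** *Every minimizer $S$ of $c_V$ is contained in $U$.*

*Proof.* Let $v\in S\setminus R$. Each hyperedge $e\ni v$ accounts for its own part of the sum $c_V(S)$:

- If $|e|\ge3$, it contributes at least $1/6$ to $w(v)$.
- If $e=\{u,v\}$ with $u\notin S$, then $g_e(S)=1/2$.
- If $e=\{u,v\}$ with $u\in S$, then $u$ contributes $\beta$ to $\beta|S|$. Distinct such hyperedges have distinct $u$.

Thus $\min\{1/6,\beta\}\deg(v)\le c_V(S)\le c_V(\emptyset)=\nu$. ∎

### 3.2 The Strongly Local Algorithm

> **Algorithm 1** (Algorithm 2 of [4], with its degree threshold).
>
> Set $X_1=R$. For $i=1,2,\dots$:
>
> 1. Let $S_i$ be any minimizer of $c_{X_i}$ over the subsets of $U$.
> 2. Set $X_{i+1}=X_i\cup S_i$.
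> 3. If $X_{i+1}=X_i$, return $S_i$.

The algorithm terminates because $X_i$ grows in every round but the last.

Step 1 reads only the *local hypergraph* $\mathcal L_i$, which consists of $X_i$, the hyperedges meeting $X_i$, and their vertices. Indeed, including any other vertex $v$ just adds $\beta+w(v)>0$ to $c_{X_i}$, so no minimizer contains one.

To recover the description in [4], attach terminal edges to the vertices of $\mathcal L_i$. Join each seed $v$ to a source $s$ with weight $\overline{\deg}(v)$ and to a sink $t$ with weight $\beta$. Join each non-seed $v$ to $t$ with weight $\beta+w(v)$. Then (2) is the value of the cut $S\cup\{s\}$. The restriction to $U$ corresponds to the infinite sink edges that [4] places on vertices of large degree. (We follow the definition of the local hypergraph in [4, Section 5.2], in which every local vertex has its terminal edges. The update line of the pseudocode there lists only those of newly explored vertices.)

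**Theorem 1.** *The set returned by Algorithm 1 minimizes (1) over all subsets of $V$.*

*Proof.* Suppose the algorithm returns $S_k$, and let $S^*$ minimize $c_V$. Since $S_k\subseteq X_k$, every hyperedge missing $X_k$ has $g_e(S_k)=0$. By Lemma 1, $S^*\subseteq U$. Therefore
$$c_V(S_k)=c_{X_k}(S_k)\le c_{X_k}(S^*)\le c_V(S^*).\qquad∎$$

We now prove the main theorem. Start with the empty set, whose cost is $\nu$, and go through the rounds in reverse. Passing to an earlier cut function cannot raise the cost, and neither can absorbing the minimizer of that function.

**Theorem 2.** *The sets $S_1,\dots,S_k$ computed by Algorithm 1 satisfy*
$$|S_1\cup\dots\cup S_k|\le\nu/\beta.$$
*Consequently $k\le1+\nu/\beta$, and every local hypergraph has at most $m=\mathrm{Vol}(R)+\delta\nu/\beta$ hyperedges and at most $|R|+rm$ vertices.*

*Proof.* Write $c_i=c_{X_i}$ and $T_i=S_i\cup\dots\cup S_k$, with $T_{k+1}=\emptyset$. For $1\le i\le k$,
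$$c_i(T_i)\;\le\;c_i(T_{i+1})+c_i(S_i)-c_i(S_i\cap T_{i+1})\;\le\;c_i(T_{i+1})\;\le\;c_{i+1}(T_{i+1}).\tag{5}$$
The first inequality is submodularity. The second holds because $S_i$ minimizes $c_i$ over the subsets of $U$, and $S_i\cap T_{i+1}$ is such a subset. The third is (3). Chaining (5) over all $i$ gives
$$\beta|T_1|\le c_1(T_1)\le c_{k+1}(\emptyset)=\nu.$$

Each round but the last explores a new vertex of $T_1$, which bounds $k$. Each local hyperedge meets $R$ or $T_1\setminus R$, and the vertices of $T_1\setminus R\subseteq U\setminus R$ have degree at most $\delta$. This gives at most $m$ hyperedges. Finally, every local vertex outside $R$ lies in a local hyperedge. ∎

**The bounds of [4].** When $\beta\ge d(R)=\Omega(1)$, condition (4) holds for $\delta=C(\nu+\Delta(R))$ with any sufficiently large constant $C$. Then $\mathrm{Vol}(R)\le|R|\delta$, so Theorem 2 gives
$$O\big((\overline{\mathrm{Vol}}(R)+|R|)\,\delta\big)\text{ hyperedges}\quad\text{and}\quad O\big((\overline{\mathrm{Vol}}(R)+|R|)\,\delta r\big)\text{ vertices},$$
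with $\delta=O(\overline{\mathrm{Vol}}(R)+\Delta(R))$. This is Theorem 4 of [4]. The smallest threshold allowed by (4) gives the sharper count of $\mathrm{Vol}(R)+O(\nu^2)$ hyperedges.

### 3.3 From Cuts to the Densest Set

For completeness we include the search over $\beta$. It is Dinkelbach's method [3], with the shrinking argument used in [4, Section 4]. The running time uses one published fact: a submodular function on $n$ elements can be minimized with a number of evaluations and arithmetic operations polynomial in $n$ [5]. The minimum cut solver of [4] would serve equally well.

**Corollary 1.** *If $\varepsilon\ge1$ and $R$ contains a hyperedge, then at most $1+\nu/d(R)$ calls to Algorithm 1 solve Problem 1 exactly. The total number of queries and arithmetic operations is polynomial in $|R|$, $\mathrm{Vol}(R)$ and $r$.*

*Proof.* Take $\delta=\nu\max\{6,1/d(R)\}$ and $A_0=R$. In call $j\ge1$, use $\beta_j=d(A_{j-1})$ and let $A_j$ be the output. If $f(A_j)\le\beta_j|A_j|$, then by Theorem 1 no set has density above $\beta_j$, and we return $A_{j-1}$. Otherwise $A_j\ne\emptyset$ and $\beta_{j+1}>\beta_j$, so (4) remains valid.

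If neither call $j$ nor call $j+1$ is the last, then
$$(\beta_{j+1}-\beta_j)|A_{j+1}|<f(A_{j+1})-\beta_j|A_{j+1}|\le f(A_j)-\beta_j|A_j|=(\beta_{j+1}-\beta_j)|A_j|.$$
So the outputs before the last strictly decrease in size, and $|A_1|\le\nu/d(R)$ by Theorem 2. This bounds the number of calls. Since $\beta_j\ge d(R)\ge1/|R|$ and $\nu\le\mathrm{Vol}(R)$, Theorem 2 bounds the number and the sizes of all subproblems polynomially. ∎

## 4 Conclusion

The bound on the explored set uses three properties of the local objectives: they are submodular, they increase as more of the input is read, and they charge for every selected vertex. Their common value at the empty set then pays for the entire run. No representation by graph cuts is needed, so (5) applies unchanged to other nonnegative submodular hyperedge penalties that vanish on the empty set.

## Appendix A: Example for $\varepsilon<1$

We use the graphs of [4, Appendix C] with two seeds. There the optimum is located by a case analysis in three variables. We instead certify it by dividing each edge between its endpoints, which is the usual dual certificate for densest subgraphs.

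**Theorem 3.** *Fix $0\le\varepsilon<1$ and an integer $b\ge2/(1-\varepsilon)$. For every $n\ge b$ there is a graph on $n+b$ vertices, with $R$ consisting of two adjacent vertices of degree $b+1$, in which $V$ is the only solution of Problem 1.*

*Proof.* Take the complete bipartite graph with sides $B$ and $W$ of sizes $b$ and $n$. Add one edge inside $W$, and let $R$ be its two ends. Put $p(v)=\varepsilon\deg(v)/2$ for $v\notin R$ and $p(v)=0$ for $v\in R$, so that $f(S)=e[S]-p(S)$. The density
$$\lambda=d(V)=\frac{n\cdot(1-\varepsilon)b+b\cdot(\varepsilon+1/b)}{n+b}$$
is a weighted average of $(1-\varepsilon)b\ge2$ and $\varepsilon+1/b\in(0,1)$, with at least half the weight on the former. Hence $1<\lambda<(1-\varepsilon)b$.

Give each edge one unit of mass, and divide it as follows.

- The seed edge gives $1/2$ to each end.
- An edge from $B$ to $R$ gives $(\lambda-\frac12)/b$ to its end in $R$, and the rest to its end in $B$.
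- An edge from $B$ to $W\setminus R$ gives $\lambda/b+\varepsilon/2$ to its end in $W$, and the rest to its end in $B$.

All shares lie strictly between 0 and 1, and each $v\in W$ receives exactly $\lambda+p(v)$. The total mass is $e[V]=\lambda|V|+p(V)$, so by symmetry each $v\in B$ also receives $\lambda+p(v)$.

Now let $\emptyset\ne S\ne V$. The set $S$ receives all the mass of its internal edges. Since the graph is connected, it also receives a positive share of some edge leaving it. Thus $e[S]<\lambda|S|+p(S)$, which says that $d(S)<\lambda$. ∎

Here $d(R)=1/2$, and the size, degrees and neighbor set of $R$ do not depend on $n$, while the output has $n+b$ vertices. So no exact algorithm is strongly local. On graphs $\overline{\mathrm{Vol}}=\mathrm{Vol}/2$, so the same example covers the fractional-volume variant [4, Problem 6].
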